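\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\nN}{\mathcal{NN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\osc}{osc}

\title{Doubly exponential approximation bounds for\\ norm constrained GELU and SiLU networks}
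\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform approximation of H\"older balls of order $r$ on $[0,1]^d$ by networks whose layer norms have product at most $K$. The norm of a layer is its largest absolute row sum, bias included, and is counted as at least one. For a class of analytic activations $\sigma$ that contains GELU and SiLU, used in every neuron, the least error over all widths and depths is $\exp(-\Theta(T(K)))$ as $K\to\infty$, where $T(K)=\int_1^K dt/(t-\sigma(t))$. This is $\exp(-\Theta(e^{K^2/2}/K))$ for GELU and $\exp(-\Theta(e^K/K))$ for SiLU. At unlimited width and any given depth, we determine the logarithm of the error up to a factor two and an additive term $o(T(K))$. The factor two disappears when $r\le d/2-2$. The upper bound uses a constant neuron to turn the slope of $\sigma$, which slightly exceeds one, into a gain in every layer. The lower bound shows that no network can sustain this gain for more than $(1+o(1))T(K)$ layers. If one ReLU neuron per layer is allowed, a fixed budget gives arbitrary accuracy for all $r$ and $d$: one can take $K=4$ for GELU and $K=6$ for SiLU.
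\end{abstract}

\noindent\textbf{Keywords:} Approximation theory, norm constraints, GELU, SiLU. \quad \textit{MSC}: 41A25, 41A46, 68T07.

\section{Introduction}

A neural network alternates affine maps with an activation function $\sigma:\R\to\R$ that acts on each coordinate. We write a network $\phi$ of \emph{depth} $L$ as
\begin{equation}\label{eq:net}
 z_0=A_0x+b_0,\qquad z_\ell=A_\ell\,\sigma(z_{\ell-1})+b_\ell\quad(1\le\ell\le L),\qquad \phi(x)=z_L .
\end{equation}
Its \emph{width} is the largest dimension of the vectors $z_\ell$. We measure the size of its weights by the product $\kappa_0\cdots\kappa_L$, where
\begin{equation}\label{eq:kappa}
 \kappa_\ell:=\max\Bigl\{1,\ \max_i\Bigl(\sum_j|A_{\ell,ij}|+|b_{\ell,i}|\Bigr)\Bigr\}.
\end{equation}
The question of this paper is how well functions of smoothness $r$ on $[0,1]^d$ can be approximated when this product is at most $K$.

Without a constraint on the weights, every continuous non-polynomial activation gives a dense class, see \citet{pinkus}. Rates in terms of the size of the network were obtained by \citet{yarotsky} for ReLU, by \citet{deryck} for tanh, and by \citet{liu} for a family of smooth activations. In these constructions the product of the layer norms grows with the accuracy.

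A bound on this product controls the sample complexity regardless of the width, see \citet{golowich}. Its effect on approximation by ReLU networks was quantified by \citet{jiao}. They proved the upper bound $K^{-r/(d+1)}$ and, for $d>2r$, the lower bound $(K^2L)^{-r/(d-2r)}$. \citet{yangzhou} raised the exponent of the upper bound to $2r/(d+3-2r)$ for $r<(d+3)/2$, and \citet{maiale26} raised it further, for $d\ge2$, with a second hidden layer. For a different norm, \citet{shi} reach arbitrary accuracy at a fixed budget when $r>d/2+1$.

\citet{source} took up activations that are not homogeneous. For $\sigma$ with a nondegenerate quadratic Taylor term at the origin, they state the upper bound
\begin{equation}\label{eq:source}
 C_1W^{-r/d}+C_2K^{-1}\qquad\text{for width $W$ and } K\ge c_2W .
\end{equation}
Their networks also contain ReLU neurons, which are used for clipping. They carry the lower bound $(K^2L)^{-r/(d-2r)}$ over as well, by an argument that needs $\sigma$ to be $1$-Lipschitz.

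Two standard activations with such a Taylor term are GELU \citep{gelu} and SiLU \citep{silu}. Neither is $1$-Lipschitz: their largest slopes are about $1.129$ and $1.100$. At a fixed depth this changes only constants. In this spirit, \citet{nakhleh} show that the variation spaces of these activations are equivalent to those of ReLU, with bounds on the constants that depend on the depth. When the depth is free, two effects compete. A signal can be amplified in every layer, but only if biases hold it where $\sigma'>1$, and biases are charged in \eqref{eq:kappa}. A neuron with a large constant value supplies them cheaply, but its value decays from layer to layer because $\sigma(t)<t$ for $t>0$.

We show that the time $T(K)$ needed for this decay governs the approximation error. For networks that use only $\sigma$, at a suitable depth, the term $K^{-1}$ in \eqref{eq:source} can be replaced by $e^{-cT(K)}$, with no relation between $K$ and $W$. No width or depth gives an error below $e^{-CT(K)}$. Thus the least budget that yields the rate $W^{-r/d}$ is asymptotic to $\sqrt{2\log\log W}$ for GELU and to $\log\log W$ for SiLU. For $r\le d/2-2$ we also find the constant in the exponent and its dependence on the depth. When ReLU neurons are admitted, the decay stops and a constant budget suffices. For $r<d/2$, all the earlier upper bounds recalled above are powers of $K$.

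\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects the tools and states the results. Section~\ref{sec:upper} contains the constructions, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:mixed} treats networks with ReLU neurons. Appendix~\ref{app} checks our hypotheses for GELU and SiLU.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural networks}

\begin{definition}
For $W,L\in\N=\{1,2,\dots\}$ and $K\ge1$, let $\nN(W,L,K)$ be the set of functions $\phi:[0,1]^d\to\R$ of the form \eqref{eq:net} with width at most $W$, depth exactly $L$, and $\kappa_0\cdots\kappa_L\le K$. We write $W=\infty$ for the union over all widths. The class $\nN^+(W,L,K)$ is defined in the same way, except that each neuron may use either $\sigma$ or ReLU.
\end{definition}

This is the constraint of \citet{source}. Our constructions pass through a class in which biases are cheaper.

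\begin{definition}
Let $B\ge1$. A network \eqref{eq:net}, possibly vector valued or of depth $0$, is a \emph{$B$-network} if
\[
 \sum_j|A_{\ell,ij}|+|b_{\ell,i}|/B\le1\qquad\text{for all $\ell$ and $i$}.
\]
\end{definition}

This condition is preserved when two affine maps are composed. Hence $B$-networks can be composed, and their depths add. Those of equal depth can be run in parallel, and their widths add. If $\sigma$ is $\Lambda$-Lipschitz, a $B$-network of depth $L$ is $\Lambda^L$-Lipschitz for the maximum norm.

The next lemma is the classical finite difference device, see \citet{pinkus}.

\begin{lemma}\label{lem:jet}
Let $h:\R\to\R$ be real analytic and not a polynomial, and let $p\in\N$. There are $t_0\in(0,1/2)$ and $C>0$ such that, for every function $R$ that is smooth near $0$, one can choose $c_1,\dots,c_p$ with
\[
 J(y):=\sum_{i=1}^pc_i\,h\Bigl(t_0+\frac{iy}{2p}\Bigr)=R(y)+O(|y|^p)\quad(y\to0),\qquad \sum_{i=1}^p|c_i|\le C\max_{0\le k<p}|R^{(k)}(0)| .
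\]
\end{lemma}

\begin{proof}
Each $h^{(k)}$ has isolated zeros, so we can choose $t_0$ with $h^{(k)}(t_0)\ne0$ for $0\le k<p$. The equations $J^{(k)}(0)=R^{(k)}(0)$ then form an invertible Vandermonde system.
\end{proof}

We also use the theorem of Koenigs \citep[Theorem 8.2]{milnor}. If $U$ is real analytic near $0$, $U(0)=0$, and $\nu=U'(0)$ satisfies $|\nu|\notin\{0,1\}$, then there is a real analytic $Q$ near $0$ with
\begin{equation}\label{eq:koenigs}
 Q(0)=0,\qquad Q'(0)=1,\qquad Q(\nu y)=U(Q(y)).
\end{equation}

\subsection{Gaussian complexity}

The \emph{Gaussian complexity} of a bounded set $V\subset\R^n$ is $\cG(V):=\E\sup_{v\in V}\langle\xi,v\rangle$, where $\xi$ is a standard Gaussian vector. It does not change when $V$ is replaced by its convex hull. The Sudakov--Fernique inequality \citep[Theorem 7.2.11]{vershynin} states that $\E\sup X\le\E\sup Y$ for centered Gaussian processes with $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$. It gives a contraction principle in which the contraction may depend on the vector.

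\begin{lemma}\label{lem:contr}
For $q\in[-R,R]^3$ let $h_q:[-1,1]\to\R$ satisfy $h_q(0)=0$ and $|h_q-h_{q'}|\le M\|q-q'\|_2$. Let $0\in V\subset[-1,1]^n$. For $v\in V$, call $(q,v)$ admissible if $h_q$ is $1$-Lipschitz on the smallest interval containing $0,v_1,\dots,v_n$. Let $V'$ be the convex hull of the vectors $h_q(v)$ with $(q,v)$ admissible. Then $0\in V'\subset[-1,1]^n$ and, for every $L\ge1$,
\[
 \cG(V')\le\sqrt{1+1/L}\;\cG(V)+3MR\sqrt{(1+L)n}.
\]
\end{lemma}

\begin{proof}
The inclusions are clear. For two admissible pairs we claim that
\[
 |h_q(v_k)-h_{q'}(v'_k)|\le|v_k-v_k'|+M\|q-q'\|_2 .
\]
If $v_kv'_k\le0$, the left side is at most $|v_k|+|v'_k|=|v_k-v'_k|$. Otherwise we may suppose that $v_k'$ lies between $0$ and $v_k$, and we compare both terms with $h_q(v_k')$. This proves the claim, and therefore
\[
 \|h_q(v)-h_{q'}(v')\|_2^2\le(1+1/L)\|v-v'\|_2^2+(1+L)nM^2\|q-q'\|_2^2 .
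\]
We apply the Sudakov--Fernique inequality to $\langle\xi,h_q(v)\rangle$ and $\sqrt{1+1/L}\,\langle\xi,v\rangle+M\sqrt{(1+L)n}\,\langle\xi',q\rangle$, where $\xi'$ is an independent standard Gaussian vector in $\R^3$.
\end{proof}

\noindent\textbf{Notations.} Positive constants $c,C$ may change from line to line. They depend only on $\sigma,d,r$ and on parameters declared to be fixed. We write $U^{\circ n}$ for the $n$-th iterate of $U$, $t_+=\max\{t,0\}$, and $\osc f=\max f-\min f$ on $[0,1]^d$. Approximation is always uniform on this cube.

\subsection{Main results}

\begin{definition}
Let $r=m+\beta$ with an integer $m\ge0$ and $\beta\in(0,1]$. The H\"older ball $\Lip_r$ consists of the functions $f:\R^d\to\R$ whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, and whose derivatives of order $m$ are $\beta$-H\"older with constant $1$ for the maximum norm. We set
\[
 \cE(W,L,K):=\sup_{f\in\Lip_r}\ \inf_{\phi\in\nN(W,L,K)}\ \max_{x\in[0,1]^d}|f(x)-\phi(x)|,
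\]
and we define $\cE^+$ likewise with $\nN^+$. Both errors are at most $1$.
\end{definition}

\begin{assumption}\label{ass}
We have $\sigma(t)=tF(t)$ with $F:\R\to(0,1)$ real analytic and nondecreasing, and:
\begin{enumerate}[label=(\alph*),nosep]
\item $\delta(t):=t-\sigma(t)\to0$ as $t\to+\infty$;
\item $\sigma^{(k)}$ is bounded for every $k\ge1$, and $|\sigma'|\le1$ on $(-\infty,0]$;
\item for some $t_*\ge1$, $\sigma''>0$ on $[0,t_*)$ and $\sigma''<0$ on $(t_*,\infty)$.
\end{enumerate}
\end{assumption}

This assumption is in force from now on. It implies the local hypothesis of \citet{source}. The results involve the quantities
\begin{gather*}
 T(K):=\int_1^K\frac{dt}{\delta(t)},\qquad \Lambda:=\sigma'(t_*),\qquad \lambda:=\max_{|t|\le1}\frac{|\sigma'(t)|(1-|t|)}{1-|\sigma(t)|},\\
 \tau_*:=1+\frac{\log\Lambda}{\log(1/\lambda)},\qquad K_c:=t_*+\frac{\delta(t_*)}{\Lambda-1}.
\end{gather*}

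\begin{lemma}\label{lem:basic}
We have $\sigma'>0$ on $[0,\infty)$, $\sigma'>1$ on $[t_*,\infty)$, and $0<\lambda<1<\Lambda=\sup|\sigma'|$. As $t\to\infty$,
\begin{equation}\label{eq:clock}
 T(t)/t\to\infty,\qquad T(t)-T(\sigma(t))\to1 .
\end{equation}
\end{lemma}

\begin{proof}
On $[0,t_*]$ the slope increases from $F(0)>0$. After $t_*$ it decreases, and its limit is $1$ by (a). With (b), this proves the claims on $\sigma'$ and $\Lambda$. For $t\in[0,1]$, convexity gives $\sigma'(t)(1-t)\le\sigma(1)-\sigma(t)<1-\sigma(t)$. For $t\in[-1,0)$ we have $|\sigma'(t)|\le1$ and $|\sigma(t)|<|t|$. Hence $F(0)\le\lambda<1$. The first limit follows from (a). For the second, the interval $[\sigma(t),t]$ has length $\delta(t)$, and $\delta=(1+o(1))\delta(t)$ on it because $\delta'\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{ass}, and let $d\in\N$ and $r>0$. There are $c,C,K_0>0$ such that the following hold for $K\ge K_0$.
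\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} For $L=\lfloor T(K)/2\rfloor$ and every $W$,
\[
 \cE(W,L,K)\le CW^{-r/d}+e^{-cT(K)} .
\]
\item \textbf{Lower bound.} For every $L$ and every $W\le\infty$,
\[
 \cE(W,L,K)\ge e^{-CT(K)} .
\]
\end{enumerate}
\end{theorem}

The dependence on the depth is described by
\[
 \Gamma(L,K):=\min\{L,T(K)\}\log\Lambda-(L-T(K))_+\log(1/\lambda).
\]
This function of $L$ increases until $L=T(K)$, then decreases, and vanishes at $L=\tau_*T(K)$.

\begin{theorem}\label{thm:profile}
Let $\sigma$ satisfy Assumption~\ref{ass}, and let $d\in\N$ and $r>0$. As $K\to\infty$, uniformly in $L\in\N$,
\begin{equation}\label{eq:profile}
 \frac{r\,\Gamma(L,K)_+}{\max\{2,d/2-r\}}-o(T(K))\ \le\ \log\frac1{\cE(\infty,L,K)}\ \le\ \frac{r\,\Gamma(L,K)_+}{\max\{1,d/2-r\}}+o(T(K)).
\end{equation}
In particular, if $r\le d/2-2$, then
\[
 \inf_L\cE(\infty,L,K)=\exp\Bigl(-\Bigl(\frac{2r\log\Lambda}{d-2r}+o(1)\Bigr)T(K)\Bigr).
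\]
Moreover, for all $r$ and $d$ and each fixed $\tau>\tau_*$, we have $\cE(\infty,L,K)\ge c>0$ whenever $K$ is large and $L\ge\tau T(K)$.
\end{theorem}

The last theorem concerns networks that may also contain ReLU neurons.

\begin{theorem}\label{thm:mixed}
Let $\sigma$ satisfy Assumption~\ref{ass} and let $d\in\N$.
\begin{enumerate}[label=(\roman*)]
\item There is $K_1$, depending only on $\sigma$, such that for every $r>0$ and all $W,L$,
\[
 \cE^+(W,L,K_1)\le C\bigl(W^{-r/d}+e^{-cL}\bigr).
\]
One ReLU neuron per layer suffices.
\item The closure of $\bigcup_{L}\nN^+(\infty,L,K)$ in $C([0,1]^d)$ contains a ball if and only if $K>K_c$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
 & $T(K)\sim$ & $t_*$ & $\Lambda$ & $\lambda$ & $\tau_*$ & $K_c$ & admissible $K_1$\\
\midrule
GELU & $\sqrt{2\pi}\,e^{K^2/2}/K$ & $\sqrt2$ & $1.129$ & $0.663$ & $1.295$ & $2.277$ & $4$\\
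SiLU & $e^K/K$ & $2.399$ & $1.100$ & $0.549$ & $1.159$ & $4.399$ & $6$\\
\bottomrule
\end{tabular}
\caption{The constants for GELU and SiLU. Decimals are rounded.}\label{tab}
\end{table}

\begin{remark}
With $C$ as in Theorem~\ref{thm:main}, let $K(W)$ be the infimum of the budgets for which some depth gives $\cE(W,L,K)\le(C+1)W^{-r/d}$. The two parts of that theorem give $T(K(W))\asymp\log W$. Hence $K(W)\sim\sqrt{2\log\log W}$ for GELU and $K(W)\sim\log\log W$ for SiLU. We do not claim that the exponent $r/d$ of the width is optimal: \citet{liu} obtain $2r/d$ with polynomially large weights.
\end{remark}

\section{Upper bound}\label{sec:upper}

A long chain of single neurons acts as one neuron with a steep sigmoidal activation $P$. We first use this fact to simulate expressions in $P$ with large coefficients. We then approximate H\"older functions by such expressions.

\subsection{Biases from a constant neuron}

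\begin{lemma}\label{lem:carrier}
Let $\Xi$ be a $1$-network of depth $n\ge0$ and let $\Psi$ be a scalar $B$-network of depth $H\ge1$. Suppose that $\Psi\circ\Xi$ has width $W$. If $\sigma^{\circ H}(K)\ge B$, then $\Psi\circ\Xi\in\nN(W+1,n+H,K)$. For fixed $B$ and $\eps\in(0,1)$, this condition holds when $K$ is large and $H\le(1-\eps)T(K)$.
\end{lemma}

\begin{proof}
In $\Psi\circ\Xi$ we have $\kappa_0=\dots=\kappa_{n-1}=1$ and $\kappa_n\le B\le K$. Add to layer $n$ a neuron with zero weights and bias $K$, and pass its output on with weight $1$. It feeds the constant $\sigma^{\circ k}(K)\ge B$ to layer $n+k$, for $1\le k\le H$. In that layer, replace each bias $b$ by the weight $b/\sigma^{\circ k}(K)$ on the new neuron. The function is unchanged. Now $\kappa_n=K$ and all other factors equal $1$.

By \eqref{eq:clock}, there is $B'\ge B$ with $T(t)-T(\sigma(t))\le1+\eps$ for $t\ge B'$. The iterates of $K$ therefore need at least $(T(K)-T(B'))/(1+\eps)$ steps to fall below $B'$. This exceeds $(1-\eps)T(K)$ for large $K$.
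\end{proof}

\subsection{Simulation of large weights}

Fix $B>K_c$ and set
\[
 a:=\frac{B-t_*}{B-\sigma(t_*)}\in(0,1),\qquad \mu:=a\Lambda,\qquad U(y):=a\bigl(\sigma(t_*+y)-\sigma(t_*)\bigr).
\]
The condition $B>K_c$ says that $\mu>1$. Moreover,
\begin{equation}\label{eq:step}
 t_*+U(y)=a\,\sigma(t_*+y)+(1-a)B,
\end{equation}
so the map $t_*+y\mapsto t_*+U(y)$ is a $B$-network with one neuron.

\begin{lemma}\label{lem:P}
There are $y_-<0<y_+$ and a real analytic bijection $P:\R\to(y_-,y_+)$ with $P(0)=0$, $P'>0$ and $P(\mu z)=U(P(z))$. For some $\alpha>0$ and every $k\ge0$,
\begin{equation}\label{eq:tail}
 \Bigl|\frac{d^k}{dz^k}\bigl(P(\pm z)-y_\pm\bigr)\Bigr|\le C_kz^{-k-\alpha}\qquad(z\ge1).
\end{equation}
If $U(2)>2$, then $y_+>2$. This is the case for large $B$, and $\mu\to\Lambda$ as $B\to\infty$.
\end{lemma}

\begin{proof}
On $[-t_*,\infty)$ we have $U'>0$, and $U$ is strictly convex to the left of $0$ and strictly concave to the right. Also $U(0)=0$, $U'(0)=\mu>1$, $U(-t_*)>-t_*$, and $U'(y)\to a<1$ as $y\to\infty$. Hence $U$ has exactly two further fixed points $y_-<0<y_+$ in this interval, and $0<U'(y_\pm)<1$. Orbits in $(0,y_+)$ tend to $y_+$, and orbits in $(y_-,0)$ tend to $y_-$.

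Define $P$ near $0$ by \eqref{eq:koenigs}, and on $\R$ by $P(z)=U^{\circ n}(P(\mu^{-n}z))$ with $n$ large. This proves the first assertion. Let $Q_+$ be the Koenigs function of $y\mapsto U(y_++y)-y_+$ and let $\nu_+=U'(y_+)$. For a large fixed $z_0$ and $z\in[z_0,\mu z_0]$,
\[
 P(\mu^nz)-y_+=Q_+\bigl(\nu_+^n\,Q_+^{-1}(P(z)-y_+)\bigr).
\]
The right side and each of its derivatives in $z$ are $O(\nu_+^n)$. This gives \eqref{eq:tail} at $+\infty$, and the same argument applies at $-\infty$. Finally, $a\to1$ as $B\to\infty$, and $\sigma(t_*+2)-\sigma(t_*)>2$ by Lemma~\ref{lem:basic}.
\end{proof}

\begin{definition}
An affine function $a_0+\sum_{i=1}^da_ix_i$ is a \emph{formula} of height $0$, size $1$ and cost $\max\{1,\sum_{i\ge0}|a_i|\}$. If $Z_1,\dots,Z_k$ are formulas, so is $a_0+\sum_{i=1}^ka_iP(Z_i)$. Its height is one plus their largest height, and its size is one plus the sum of their sizes. Its cost is $\max\{1,\sum_{i\ge0}|a_i|\}$ times their largest cost.
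\end{definition}

A cost $G$ can be paid with about $\log G/\log\mu$ layers. In the next lemma the input may arrive attenuated by a factor $\zeta$.

\begin{lemma}\label{lem:sim}
Fix $p\in\N$ and an integer $D\ge0$. There are $C,\eta_0>0$ with the following property. Let $Z$ be a formula of height at most $D$, size $S$ and cost at most $G$. Let $0<|\zeta|\le1$, $0<\eta\le\eta_0$ and $H\in\N$ satisfy
\begin{equation}\label{eq:budget}
 |\zeta|\mu^H\ge G\,(\mu^2/\eta)^{D+1}.
\end{equation}
Then there is a $B$-network $\Psi$ of depth $H$ and width at most $pS$ such that
\[
 |\Psi(\zeta x)-t_*-P(Z(x))|\le C\Lambda^H\eta^p\qquad(x\in[0,1]^d).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:jet} with $h=\sigma$ and $R(y)=P(\theta y)$. Since $P(0)=0$, we can fix $\theta\in(0,1)$ so small that $\sum|c_i|\le1-t_*/B$. By \eqref{eq:step}, the function $\Theta_n(y):=t_*+U^{\circ n}(J(y))$ is a $B$-network of depth $n+1$ and width $p$. Since $U$ is $\Lambda$-Lipschitz,
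\begin{equation}\label{eq:theta}
 |\Theta_n(y)-t_*-P(\theta\mu^ny)|\le C\Lambda^n|y|^p\qquad(|y|\le1).
\end{equation}
We take $\eta_0=\theta/(1+t_*)$ and use induction on $D$.

If $Z$ is affine, let $n=H-1$ and $y=Z(x)/(\theta\mu^n)$. As an affine function of $\zeta x$, $y$ has absolute coefficient sum at most $\eta/\theta\le1$, by \eqref{eq:budget}. In particular $|y|\le\eta/\theta$, and $\Psi=\Theta_n(y)$ works by \eqref{eq:theta}.

Otherwise $Z=a_0+\sum a_iP(Z_i)$. Put $A=\max\{1,\sum_{i\ge0}|a_i|\}$ and let $n$ be the least integer with $\mu^n\ge A/\eta$. Then $\mu^{n+1}\le\mu^2A/\eta$. So $H':=H-n-1$ satisfies \eqref{eq:budget} with $G/A$ and $D-1$ in place of $G$ and $D$, and in particular $H'\ge1$. The induction hypothesis gives networks $\Psi_i$ of depth $H'$ for the formulas $Z_i$. Set
\[
 \Psi:=\Theta_n\Bigl(\frac{a_0+\sum_ia_i(\Psi_i-t_*)}{\theta\mu^n}\Bigr).
\]
The affine map inside has absolute coefficient sum at most $(1+t_*)\eta/\theta\le1$. Hence $\Psi$ is a $B$-network of depth $H$ and width at most $pS$. At the input $\zeta x$, the argument of $\Theta_n$ is within $C\Lambda^{H'}\eta^p$ of $Z(x)/(\theta\mu^n)$. The latter has modulus at most $(1+\|P\|_\infty)\eta/\theta$, which is at most $1$ after decreasing $\eta_0$. We conclude by \eqref{eq:theta} and the Lipschitz bound $\Lambda^{n+1}$ for $\Theta_n$.
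\end{proof}

If the prescribed depth exceeds $T(K)$, the surplus layers are crossed before the constant neuron is created. Each of them attenuates the input by the factor $\lambda$.

\begin{lemma}\label{lem:delay}
Fix $p\in\N$. There are $c,\eta_0\in(0,1)$ and $C>0$ such that, for every $n\ge0$ and $0<\eta\le\eta_0$, some $1$-network $\Xi$ of depth $n+2$ satisfies
\[
 \|\Xi(x)-\zeta x\|_\infty\le C\Lambda^n\eta^p\quad(x\in[0,1]^d),\qquad\text{where }|\zeta|=c\,\eta\lambda^n .
\]
\end{lemma}

\begin{proof}
We treat each coordinate separately. Let $t_1\in(-1,1)$ attain the maximum that defines $\lambda$. Put
\[
 a_1=\frac{1-|t_1|}{1-|\sigma(t_1)|}\le1,\qquad U_1(y)=a_1\bigl(\sigma(t_1+y)-\sigma(t_1)\bigr),\qquad \nu=U_1'(0)=\pm\lambda .
\]
Since $t_1$ and $\sigma(t_1)$ have the same sign, $|t_1-a_1\sigma(t_1)|=1-a_1$. So $t_1+y\mapsto t_1+U_1(y)$ is a $1$-network.

Let $Q$ be the Koenigs function of $U_1$. Lemma~\ref{lem:jet}, with $h=\sigma$, gives $J_1$ for $R(y)=Q(\theta y)$ and $J_2$ for $R(y)=\theta Q^{-1}(2y)$. Fix $\theta\in(0,1)$ so small that both coefficient sums are at most $1-|t_1|$. Then $\Xi(x)=J_2\bigl(\frac12U_1^{\circ n}(J_1(\eta x))\bigr)$ is a $1$-network of depth $n+2$. For small $\eta$,
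\[
 U_1^{\circ n}(J_1(\eta x))=Q(\nu^n\theta\eta x)+O(\Lambda^n\eta^p).
\]
As $J_2$ is $\Lambda$-Lipschitz, $\Xi(x)=\theta^2\nu^n\eta x+O(\Lambda^n\eta^p)$.
\end{proof}

\subsection{Approximation of algebraic and trigonometric polynomials}

\begin{lemma}\label{lem:poly}
Fix $k,M,p\in\N$ and $\eps>0$, and let $N$ be large. For $1\le i\le n$, let $q_i$ be a polynomial in $k$ variables with degree and coefficients bounded by $M$. Let $Z_{ij}$ be formulas bounded by $M$ on the cube, with height, size and cost at most $D$, $S$ and $G$. If $A\ge\max\{1,\sum|\alpha_i|\}$, then $\sum_i\alpha_iq_i(Z_{i1},\dots,Z_{ik})$ is within $AN^{-p}$ of a formula with height at most $D+2$, size at most $CnS$ and cost at most $N^\eps AG$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:jet} with $h=P$, a large order $p'$, and $R(y)=y^j$ for $1\le j\le M$. For bounded $u$ and small $\theta>0$ we get
\[
 u^j=\theta^{-j}J_j(\theta u)+O(\theta^{p'-j}).
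\]
Each $q_i$ is a linear combination, with bounded coefficients, of $1$ and a fixed finite set of powers of linear forms, with exponents at most $M$. Replace each input $Z$ by $\theta^{-1}J_1(\theta Z)$, and then each $j$-th power by $\theta^{-j}J_j(\theta\,\cdot)$. The result is a formula of the stated height and size. Its cost is at most $CAG\theta^{-M}$ and its error is at most $CA\theta^{p'-M}$. Take $\theta=N^{-\eps/(2M)}$ and $p'$ large enough.
\end{proof}

\begin{lemma}\label{lem:cos}
Fix $p\in\N$ and $\eps>0$, and let $N$ be large. Let $A,\omega\ge1$. A finite sum $\sum_j\alpha_j\cos(v_j\cdot x+\vartheta_j)$ with $\sum|\alpha_j|\le A$ and $\|v_j\|_1\le\omega$ is within $AN^{-p}$ of a formula of height $1$ and cost at most $N^\eps A\omega^2$.
\end{lemma}

\begin{proof}
The function $P'$ is positive and integrable, so we can fix $\xi>0$ with $c_\xi:=\int P'(t)e^{-i\xi t}dt\ne0$. Let $\chi$ be smooth, supported in $[-3,3]$ and equal to $1$ on $[-2,2]$. For $R\ge1$, $|z|\le R$ and every $k\ge1$,
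\[
 \int P(z-t)\,\frac d{dt}\bigl(e^{i\xi t}\chi(t/R)\bigr)dt
 =c_\xi e^{i\xi z}-\int P'(z-t)\bigl(1-\chi(t/R)\bigr)e^{i\xi t}dt=c_\xi e^{i\xi z}+O(R^{-k}).
\]
The last step follows from $k$ integrations by parts. Indeed, $P'(z-t)(1-\chi(t/R))$ vanishes for $|t|\le2R$, and its $k$-th derivative is $O(|t|^{-k-1})$ by \eqref{eq:tail}.

Take $R=\omega N^{\eps/3}$, $k$ large, and $z=(v_j\cdot x+\vartheta_j)/\xi$ with $|\vartheta_j|\le\pi$. Divide by $c_\xi$, take real parts, and replace the first integral by a fine Riemann sum. Then multiply by $\alpha_j$ and sum over $j$. The arguments of $P$ have cost $O(R)$, and the outer coefficients have absolute sum $O(AR)$.
\end{proof}

For odd $n$ let $I_n=\{k\in\Z^d:\|k\|_\infty<n/2\}$, and write $e_k(x)=e^{2\pi ik\cdot x}$. Let $\cT_n$ be the set of real trigonometric polynomials with frequencies in $I_n$ and supremum norm at most $1$. The next lemma writes such a polynomial as a sum of oscillating factors with slowly varying amplitudes. \citet{maiale26} exploits variable amplitudes through a different decomposition. Ours rests on the Salem--Zygmund estimate for random polynomials, see \citet[Chapter 6]{kahane}.

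\begin{lemma}\label{lem:factor}
Let $b\ge3$ and $n$ be odd. Every $f\in\cT_{bn}$ is a finite sum $f(x)=\sum_i\alpha_iu_i(nx)f_i(x)$ with $u_i\in\cT_b$, $f_i\in\cT_n$ and $\sum|\alpha_i|\le Cb^{d/2}\log^{d+1}(bn)$.
\end{lemma}

\begin{proof}
Every element of $I_{bn}$ has a unique representation in $nI_b+I_n$. Hence $f(x)=\sum_{k\in I_b}e_k(nx)v_k(x)$, where $v_k$ has frequencies in $I_n$. With $D_n=\sum_{k\in I_n}e_k$,
\[
 e_k(nx)v_k(x)=\int_{[0,1]^d}f(x-y)D_n(y)e_k(ny)\,dy=\int_{[0,1]^d}h_x(y)e_k(y)\,dy,
\]
where
\[
 h_x(y)=n^{-d}\sum_{j\in\{0,\dots,n-1\}^d}f\Bigl(x-\frac{y+j}n\Bigr)D_n\Bigl(\frac{y+j}n\Bigr).
\]
The univariate Dirichlet kernel is bounded by $\min\{n,1/\operatorname{dist}(t,\Z)\}$, so $|h_x|\le C\log^d(2n)$. Bessel's inequality gives $\sum_k|v_k(x)|^2\le C\log^{2d}(2n)$ for every $x$.

For independent uniform signs $\epsilon_k$, put $u=\sum_{k\in I_b}\epsilon_ke_k$ and $v=\sum_{k\in I_b}\epsilon_kv_k$. Then $f(x)=\E[u(nx)v(x)]$. By Bernstein's inequality, $\|u\|_\infty$ and $\|v\|_\infty$ are at most twice the corresponding maxima over a grid of $C(bn)^d$ points. Hoeffding's inequality and a union bound yield
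\[
 \E\|u\|_\infty^2\le Cb^d\log(bn),\qquad\E\|v\|_\infty^2\le C\log^{2d+1}(bn).
\]
Thus $\E[\|u\|_\infty\|v\|_\infty]\le Cb^{d/2}\log^{d+1}(bn)$. It remains to write $\operatorname{Re}(uv)=\operatorname{Re}u\operatorname{Re}v-\operatorname{Im}u\operatorname{Im}v$ and to normalize the factors.
\end{proof}

\subsection{Approximation of a H\"older function}

We need one formula of small size and another of small cost. The first is the construction with Taylor polynomials and a sigmoidal partition of unity, as in \citet{deryck}.

\begin{lemma}\label{lem:holder}
Fix $M\ge1$ and let $f\in M\cdot\Lip_r$. Put $s=\max\{2,d/2-r\}$. The following hold uniformly in $f$.
\begin{enumerate}[label=(\roman*),nosep]
\item For large $N\in\N$, $f$ is within $CN^{-r}$ of a formula with height at most $3$, size at most $CN^d$ and cost at most $N^C$.
\item For each $\eps>0$ there is $D$ such that, for large $G$, $f$ is within $G^{-r/s+\eps}$ of a formula with height at most $D$ and cost at most $G$.
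\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $q$ with $\alpha(q-1)\ge d+r$. Put $\chi_0=1$, $\chi_N=0$ and
\[
 \chi_i(t)=\frac{P(N^q(t-i/N))-y_-}{y_+-y_-}\quad(0<i<N),\qquad \rho_i=\chi_i-\chi_{i+1}\quad(0\le i<N).
\]
The $\rho_i$ are nonnegative and sum to $1$. By \eqref{eq:tail}, $\rho_i(t)\le CN^{-d-r}$ if $t\in[0,1]$ and $|t-i/N|>2/N$. The Taylor polynomial $f_k$ of degree $m$ at $k/N$ satisfies $|f(x)-f_k(x)|\le C\|x-k/N\|_\infty^r$. Hence
\[
 \Bigl|f(x)-\sum_{k\in\{0,\dots,N-1\}^d}f_k(x)\prod_{j=1}^d\rho_{k_j}(x_j)\Bigr|\le CN^{-r}.
\]
Each summand is a polynomial in the formulas $x_j$ and $\rho_{k_j}(x_j)$. These have height at most $1$, size at most $3$ and cost $O(N^q)$. Lemma~\ref{lem:poly} with $n=A=N^d$ finishes the proof.

(ii) Fix $n\in\N$ and let $b$ be a large odd integer. We prove the following by induction on $j\le n$. For every $p$, if $b$ is large enough and $v\in\cT_{b^j}$, then $b^{-jr}v(x/2)$ is within $b^{-p}$ of a formula of height at most $2j+1$ and cost at most
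\[
 G_j:=b^{\,d+3+j(s+1/n)}.
\]
For $j=0$ the function $v$ is constant. For $j\ge1$, Lemma~\ref{lem:factor} gives
\[
 b^{-jr}v(x/2)=\sum_i\alpha_i\,u_i(b^{j-1}x/2)\cdot b^{-(j-1)r}v_i(x/2),\qquad u_i\in\cT_b,\quad v_i\in\cT_{b^{j-1}},
\]
with $\sum|\alpha_i|\le Cb^{d/2-r}\log^{d+1}b\le b^{s+1/(2n)}$. The first factor is a sum of $b^d$ cosines with amplitudes at most $1$ and frequencies $O(b^j)$. By Lemma~\ref{lem:cos}, it is approximated at cost $b^{d+2j+1}$, which is at most $G_{j-1}$ because $s\ge2$. By induction, the second factor is approximated at cost $G_{j-1}$. Both factors are bounded by $1$, and both errors can be made smaller than any fixed negative power of $b$. Lemma~\ref{lem:poly} forms the sum of products at cost $b^{1/(2n)}b^{s+1/(2n)}G_{j-1}=G_j$. This completes the induction.

After multiplying by a cutoff and periodizing, we have $f(x)=\tilde f(x/2)$ on the cube, with a $1$-periodic $\tilde f\in C\cdot\Lip_r$. By Jackson's theorem, there are real trigonometric polynomials $w_j$ with frequencies in $I_{b^j}$ and $\|\tilde f-w_j\|_\infty\le Cb^{-jr}$. With $w_{-1}=0$, we have $w_j-w_{j-1}\in Cb^r\,b^{-jr}\cT_{b^j}$. We add the formulas for these $n+1$ differences by Lemma~\ref{lem:poly}. The result has height at most $2n+3$, cost at most $b^{d+r+5+sn}$, and error at most $Cb^{-nr}$. Choose $n$ with $nr/(d+r+5+sn)>r/s-\eps$, and then the largest odd $b$ with $b^{d+r+5+sn}\le G$.
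\end{proof}

Lemma~\ref{lem:sim} returns $P(Z)$, so we invert $P$ in advance. Fix $M\ge1$ and $0<\rho<(y_+-y_-)/2$. For $f\in M\cdot\Lip_r$ with $|f|\le\rho$, the functions
\[
 f_\pm:=P^{-1}\Bigl(\frac{y_++y_-}2\pm f\Bigr)
\]
lie in a fixed multiple of $\Lip_r$, and $f=\frac12(P(f_+)-P(f_-))$. Let $Z_\pm$ be formulas within $\Delta$ of $f_\pm$, and let $\Psi_\pm$ be the corresponding networks from Lemma~\ref{lem:sim}. Since $P$ is Lipschitz, the $B$-network $\Psi=\frac12(\Psi_+-\Psi_-)$ satisfies
\begin{equation}\label{eq:out}
 |\Psi(\zeta x)-f(x)|\le C\Delta+C\Lambda^H\eta^p\qquad(x\in[0,1]^d).
\end{equation}

\begin{proposition}\label{prop:B}
Fix $B>K_c$, $M\ge1$ and $0<\rho<(y_+-y_-)/2$. For all $W,H\in\N$, every $f\in M\cdot\Lip_r$ with $|f|\le\rho$ is within $C(W^{-r/d}+e^{-cH})$ of a $B$-network of depth $H$ and width at most $W$.
\end{proposition}

\begin{proof}
The zero network suffices if $W$ or $H$ is bounded. Otherwise take $\zeta=1$, $D=3$, $\eta=\mu^{2-H/8}$ and $G=\mu^{H/2}$, so that \eqref{eq:budget} holds. Fix $p$ with $\mu^{p/8}\ge2\Lambda$. Use Lemma~\ref{lem:holder}(i) for $f_\pm$, with the largest $N$ such that $2pCN^d\le W$ and $N^C\le G$. By \eqref{eq:out}, the error is at most $CN^{-r}+C2^{-H}$.
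\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $B$ with $y_+>2$, so that $\rho=1$ is allowed. We may suppose that $W\ge2$. Apply Proposition~\ref{prop:B} with width $W-1$ and $H=\lfloor T(K)/2\rfloor$, and then Lemma~\ref{lem:carrier} with $\Xi$ the identity.
\end{proof}

\begin{proof}[Proof of the first inequality in \eqref{eq:profile}]
Write $T=T(K)$ and $\Gamma=\Gamma(L,K)$, and fix a small $\eps>0$. Since $\cE\le1$, we may assume that $\Gamma\ge\sqrt\eps\,T$. Then $3\le L\le\tau_*T$ for large $K$. Fix $B$ with $y_+>2$ and $\mu\ge\Lambda e^{-\eps}$. Take $D$ from Lemma~\ref{lem:holder}(ii), and set
\[
 H=\min\{L-2,\lfloor(1-\eps)T\rfloor\},\qquad n=L-2-H,\qquad\eta=e^{-\eps T/(D+2)} .
\]
Fix $p$ so large that $\Lambda^{\tau_*T}\eta^p\le\Lambda^{-rT}$. Let $\Xi$ and $\zeta$ be given by Lemma~\ref{lem:delay}, and define $G$ by equality in \eqref{eq:budget}. Since $H\ge\min\{L,T\}-\eps T-2$, for large $K$ we have
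\[
 \log G=H\log\mu+n\log\lambda-\eps T+O(1)\ge\Gamma-C_\sigma\eps T,
\]
where $C_\sigma$ depends only on $\sigma$. In particular $G\to\infty$ if $\eps$ is small enough.

Given $f\in\Lip_r$, build $\Psi$ as in \eqref{eq:out} from the formulas of Lemma~\ref{lem:holder}(ii). Lemma~\ref{lem:carrier} gives $\Psi\circ\Xi\in\nN(\infty,L,K)$. Since $\Psi$ is $\Lambda^H$-Lipschitz,
\[
 \cE(\infty,L,K)\le CG^{-r/s+\eps}+C\Lambda^L\eta^p\le CG^{-r/s+\eps}+Ce^{-r\Gamma}.
\]
As $\Gamma\le T\log\Lambda$ and $\eps$ is arbitrary, the claim follows.
\end{proof}

\section{Lower bound}\label{sec:lower}

The Lipschitz bound $K\Lambda^L$ is useless when the depth is unrestricted. We show that, apart from $O(\log K)$ exceptions, a layer either contracts in a suitable weighted norm or is one of about $T(K)$ layers that may carry large values. This holds however the budget is spread over the layers.

Let $\phi\in\nN(\infty,L,K)$, and define
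\[
 B_0=\kappa_0,\qquad B_{\ell+1}=\kappa_{\ell+1}\max\{\sigma(B_\ell),1\}.
\]
Since $F$ is nondecreasing, $|\sigma(t)|\le\sigma(B)$ for $|t|\le B$. By induction, $\|z_\ell(x)\|_\infty\le B_\ell\le K$ on the cube. Fix $\eta\in(0,1)$. By \eqref{eq:clock} there is $M>2$ such that
\[
 \sigma(t)>2\quad\text{and}\quad T(t)-T(\sigma(t))\ge(1+\eta)^{-1}\qquad(t\ge M).
\]
We call layer $\ell$ \emph{low} if $B_\ell\le1+\eta$, \emph{high} if $B_\ell>M$, and \emph{intermediate} otherwise.

\begin{lemma}\label{lem:count}
Among the layers $0,\dots,L-1$, at most $(1+\eta)T(K)$ are high and at most $C\log K$ are intermediate. The layer after a high layer is not low. Consequently, the low layers form at most $1+C\log K$ maximal runs of consecutive indices.
\end{lemma}

\begin{proof}
Let $E_\ell=B_\ell\prod_{j>\ell}\kappa_j$. Then $1\le B_\ell\le E_\ell$, $E_0\le K$, and
\[
 E_{\ell+1}=E_\ell\max\{F(B_\ell),1/B_\ell\}\le E_\ell .
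\]
At an intermediate layer the factor is at most $\max\{F(M),(1+\eta)^{-1}\}<1$, which bounds their number. At a high layer, $B_{\ell+1}>2$ and $E_{\ell+1}=E_\ell F(B_\ell)\le\sigma(E_\ell)$. So each high layer decreases $T(E_\ell)\in[0,T(K)]$ by at least $(1+\eta)^{-1}$.
\end{proof}

We now attach to each neuron a bound $s_{\ell,i}$ for its slope and a bound $g_{\ell,i}$ for the gain from the input to that neuron. We write $g_L$ for the gain at the output.

\begin{lemma}\label{lem:gain}
Fix $\eps>0$. There is $C$ such that, for all $L$ and $K$, every network in $\nN(\infty,L,K)$ admits positive numbers $s_{\ell,i}$ $(\ell<L)$ and $g_{\ell,i}$ $(\ell\le L)$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item $s_{\ell,i}\ge1/C$, and $|\sigma'(z_{\ell,i}(x))|\le s_{\ell,i}$ for $x\in[0,1]^d$;
\item $\sum_j|A_{0,ij}|\le g_{0,i}$ and $\sum_j|A_{\ell+1,ij}|\,s_{\ell,j}\,g_{\ell,j}\le g_{\ell+1,i}$;
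\item $g_{\ell,i}\le Cg_{\ell,j}$ and $|\log g_{\ell,i}|\le C(L+\log K)$;
\item $\log g_L\le\Gamma(L,K)+\eps(L+T(K))+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I=[-1-\eta,1+\eta]$ consider the weight $w(t)=1+2\eta-|t|\in[\eta,3]$. For small $\eta$ we have $|\sigma|<1$ on $I$, and
\[
 \lambda_\eta:=\max_{t\in I}\frac{(|\sigma'(t)|+\eta)\,w(t)}{1-|\sigma(t)|}\ \downarrow\ \lambda\qquad(\eta\downarrow0).
\]
We take $\eta$ so small that $\lambda_\eta<1$.

Suppose that layer $\ell+1$ is low, so that $\kappa_{\ell+1}\le1+\eta$. For any vector $t$ with entries in $I$, the vector $t'=A_{\ell+1}\sigma(t)+b_{\ell+1}$ satisfies
\[
 |t_i'|\le1+\eta-\sum_j|A_{\ell+1,ij}|\,(1-|\sigma(t_j)|).
\]
Hence $t'_i\in I$ and
\begin{equation}\label{eq:weighted}
 \sum_j|A_{\ell+1,ij}|\,(|\sigma'(t_j)|+\eta)\,w(t_j)\le\lambda_\eta\,w(t_i').
\end{equation}
By the chain rule, a composition of $k$ such maps is $(3\lambda_\eta^k/\eta)$-Lipschitz, for the maximum norm, on the vectors with entries in $I$. Fix $k$ with $12\lambda_\eta^k\|\sigma''\|_\infty\le\eta^2$. Call layer $\ell$ \emph{contracting} if $k\le\ell<L$ and the layers $\ell-k,\dots,\ell+1$ are all low. In a contracting layer $\osc z_{\ell,i}\le12\lambda_\eta^k/\eta$, so (a) holds with $s_{\ell,i}=|\sigma'(z_{\ell,i}(0))|+\eta$. In all other layers we take $s_{\ell,i}=\Lambda$.

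Put $g_{\ell,i}=G_\ell\,w(z_{\ell,i}(0))$ in low layers and $g_{\ell,i}=G_\ell$ in the others, where
\[
 G_0=\frac{\kappa_0}\eta,\qquad
 \frac{G_{\ell+1}}{G_\ell}=\begin{cases}
 \lambda_\eta&\text{if layer $\ell$ is contracting},\\
 \kappa_{\ell+1}\Lambda&\text{if layer $\ell$ is high},\\
 3\kappa_{\ell+1}\Lambda/\eta&\text{otherwise}.
 \end{cases}
\]
Property (b) follows from \eqref{eq:weighted} in the first case. In the second case it holds because neither layer $\ell$ nor layer $\ell+1$ is low. In the third it follows from $\eta\le w\le3$. Property (c) is immediate.

By Lemma~\ref{lem:count}, the third case occurs at most $C\log(2K)$ times. The second occurs $h\le\min\{L,T(K)\}+\eta T(K)$ times. Therefore
\begin{align*}
 \log g_L&\le h\log\Lambda+(L-h)\log\lambda_\eta+C\log(2K)\\
 &\le\Gamma(L,K)+\eta T(K)\log(\Lambda/\lambda)+L\log(\lambda_\eta/\lambda)+C\log(2K).
\end{align*}
Since $\log K=o(T(K))$, a small enough $\eta$ gives (d).
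\end{proof}

The gains control both the derivatives and the Gaussian complexity.

\begin{lemma}\label{lem:conseq}
In the setting of Lemma~\ref{lem:gain}, let $g_*=\max\{1,\max_{\ell,i}g_{\ell,i}\}$.
\begin{enumerate}[label=(\roman*)]
\item We have $\osc\phi\le g_L$ and $g_*\osc\phi\le CKg_L$.
\item For every $k\ge1$, $|\partial_1^k\phi|\le C_k(Lg_*)^k$ on the cube.
\item For any $x^1,\dots,x^n\in[0,1]^d$ there is a symmetric convex set $V\subset\R^n$, independent of $\phi\in\nN(\infty,L,K)$, such that
\[
 \bigl(\phi(x^k)-\phi(0)\bigr)_{k\le n}\in g_LV,\qquad\cG(V)\le C(K+L)^4\sqrt n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (a) and (b), the quantity $\max_i\osc(z_{\ell,i})/g_{\ell,i}$ is at most $1$ for $\ell=0$ and does not increase with $\ell$. By (c) and $|z_{\ell,i}|\le K$, it is also at most $CK/\max_ig_{\ell,i}$. For $\ell=L$ it equals $\osc\phi/g_L$.

(ii) Let $D_{\ell,k}=\max_{i,x}|\partial_1^kz_{\ell,i}(x)|/g_{\ell,i}$. We show that $D_{\ell,k}\le C_k(Lg_*)^{k-1}$ by induction on $k$. For $k=1$ this follows from (a) and (b). Let $k\ge2$, and consider a neuron $z$ with associated numbers $s$ and $g$. The Fa\`a di Bruno formula and the induction hypothesis give
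\[
 |\partial_1^k\sigma(z)|\le s\,|\partial_1^kz|+C_k\sum_{j=2}^kg^j(Lg_*)^{k-j}\le sg\bigl(D_{\ell,k}+C_k\,g_*(Lg_*)^{k-2}\bigr),
\]
where we used $s\ge1/C$. By (b), $D_{\ell+1,k}\le D_{\ell,k}+C_kg_*(Lg_*)^{k-2}$. Since $D_{0,k}=0$, the claim follows.

(iii) Let $R=C(K+L)$ with $C$ large. For $q=(c,t,u)\in[-R,R]^3$ set
\[
 h_q(v)=c\,e^{-u}\bigl(\sigma(t+e^uv)-\sigma(t)\bigr).
\]
For $|v|\le1$, the derivatives in $c$, $t$ and $u$ are bounded by $\Lambda$, $R\|\sigma''\|_\infty$ and $2R\Lambda$. So Lemma~\ref{lem:contr} applies with $M=CR$. Let $V_0$ be the convex hull of the $2d$ vectors $\pm(x^k_j)_{k\le n}$, and let $V_{\ell+1}=V_\ell'$ in the notation of that lemma. These sets are symmetric, because $c$ may change sign. From $\cG(V_0)\le d\sqrt n$ we obtain $\cG(V_L)\le CR^2L^{3/2}\sqrt n$.

It remains to check that $v_{\ell,i}:=\bigl((z_{\ell,i}(x^k)-z_{\ell,i}(0))/g_{\ell,i}\bigr)_{k\le n}$ lies in $V_\ell$. For $\ell=0$ this follows from (b). Suppose that it holds for $\ell$. By (a) and (c), $q_j=(1/s_{\ell,j},\,z_{\ell,j}(0),\,\log g_{\ell,j})$ lies in $[-R,R]^3$. The range of $z_{\ell,j}$ on the cube is an interval, so $(q_j,v_{\ell,j})$ is admissible by (a). Finally,
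\[
 v_{\ell+1,i}=\sum_j\frac{A_{\ell+1,ij}\,s_{\ell,j}\,g_{\ell,j}}{g_{\ell+1,i}}\;h_{q_j}(v_{\ell,j}),
\]
which belongs to $V_{\ell+1}$ by (b). We take $V=V_L$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:profile}]
Write $T=T(K)$, $\Gamma=\Gamma(L,K)$ and $\cE=\cE(\infty,L,K)$.

\emph{Large depths.} Let $\tau>\tau_*$ and $L\ge\tau T$. Then $\Gamma=-(L-\tau_*T)\log(1/\lambda)\le-cL$. Lemma~\ref{lem:gain}(d) with a small $\eps$ and Lemma~\ref{lem:conseq}(i) give $\osc\phi\le Ce^{-cL}$ for every network. Since $\Lip_r$ contains a function that is not constant on the cube, $\cE\ge c$ for large $K$. This proves the last assertion of the theorem, and \eqref{eq:profile} for $L\ge2\tau_*T$.

From now on $L\le2\tau_*T$, so that $\log(KL)=o(T)$. Fix $\eps>0$. All networks satisfy $g_L\le G$, where
\[
 \log G:=\Gamma_++\eps(1+2\tau_*)T+C .
\]

\emph{A bound from the derivatives.} For a small $c_0>0$, all the functions
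\[
 f_N(x)=c_0\bigl(\sin x_1+N^{-r}\cos(\pi Nx_1)\bigr),\qquad N\in\N,
\]
lie in $\Lip_r$. Fix an integer $k>r$, let $N\ge k$ be large, and suppose that $\cE<c_0N^{-r}/2$. Choose $\phi$ within $c_0N^{-r}/2$ of $f_N$. Then $\osc\phi\ge c_0/2$, so Lemma~\ref{lem:conseq} gives $g_*\le CKG$ and $|\partial_1^k\phi|\le C(KLG)^k$. Taking the $k$-th difference in $x_1$ at the origin, with step $1/N$, we find
\[
 2^{k-1}c_0N^{-r}\le N^{-k}\bigl(c_0+C(KLG)^k\bigr).
\]
This fails for some $N\asymp(KLG)^{k/(k-r)}$. Hence
\begin{equation}\label{eq:low1}
 \log(1/\cE)\le\frac{rk}{k-r}\log G+o(T).
\end{equation}

\emph{A bound from the Gaussian complexity.} Let $d>2r$. We use signed bumps, as do \citet{jiao} and \citet{source}. Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $\psi(0)=1$. For a small $c_0$ and any signs $\epsilon_k$, the function
\[
 c_0N^{-r}\sum_{k\in\{1,\dots,N\}^d}\epsilon_k\,\psi(Nx-k)
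\]
lies in $\Lip_r$ and vanishes at $0$. Suppose that $\cE<c_0N^{-r}/4$. Then for every choice of signs some network satisfies $\epsilon_k(\phi(k/N)-\phi(0))\ge c_0N^{-r}/2$ for all $k$. We choose the signs of the Gaussian vector and apply Lemma~\ref{lem:conseq}(iii) with $n=N^d$. This gives
\[
 cN^{d-r}\le G\,\cG(V)\le CG(K+L)^4N^{d/2}.
\]
This fails for some $N\asymp(G(K+L)^4)^{1/(d/2-r)}$. Hence
\begin{equation}\label{eq:low2}
 \log(1/\cE)\le\frac r{d/2-r}\log G+o(T).
\end{equation}
Since $\eps$ and $k$ are arbitrary and $\Gamma\le T\log\Lambda$, the bounds \eqref{eq:low1} and \eqref{eq:low2} give the second inequality in \eqref{eq:profile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use \eqref{eq:profile}, $\Gamma(L,K)\le T(K)\log\Lambda$ and $\cE(W,L,K)\ge\cE(\infty,L,K)$.
\end{proof}

\section{Bounds in the presence of ReLU neurons}\label{sec:mixed}

A ReLU neuron transmits a positive constant without loss. This removes the limit $T(K)$ on the number of amplifying layers. What remains is to decide when the constant is large enough for amplification to occur.

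\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Let $B=K>K_c$. In the proof of Lemma~\ref{lem:carrier}, give the added neurons the ReLU activation. Their value is then $K$ in every layer. So every scalar $B$-network of width $W$ and depth $L$ belongs to $\nN^+(W+1,L,K)$. Part (i) follows from Proposition~\ref{prop:B}, with $K_1$ any $B>K_c$ for which $U(2)>2$.

For any $K>K_c$, fix $0<\rho<(y_+-y_-)/2$. The same proposition shows that the closure in (ii) contains every Lipschitz function bounded by $\rho$. It therefore contains the ball of radius $\rho$ in $C([0,1]^d)$.

Now let $K\le K_c$. We claim that
\begin{equation}\label{eq:nonexp}
 |\sigma'(t)|\,(B-|t|)\le B-|\sigma(t)|\qquad(|t|\le B\le K_c).
\end{equation}
For $t\le0$ this follows from $|\sigma'(t)|\le1$ and $|\sigma(t)|\le|t|$. On $[0,B]$, the function $\sigma(t)+\sigma'(t)(B-t)$ has derivative $\sigma''(t)(B-t)$, so it is largest at $\min\{B,t_*\}$. Its value there is $\sigma(B)$ or $\sigma(t_*)+\Lambda(B-t_*)$. Both are at most $B$, the second because $B\le K_c$. This proves \eqref{eq:nonexp}. The inequality also holds for ReLU, with one-sided derivatives.

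Let the input move from $x$ to $y$ in $[0,1/2]^d$ at constant speed in unit time, and denote right derivatives in time by a dot. Say that a vector $u$ \emph{has level} $B$ if, along this path,
\[
 |u_i|\le B\quad\text{and}\quad|\dot u_i|\le2\|x-y\|_\infty(B-|u_i|)\qquad\text{for all }i.
\]
The input has level $1$. By \eqref{eq:nonexp}, the activations preserve every level $B\le K_c$. If $u$ has level $B\ge1$, then $z=A_\ell u+b_\ell$ has level $\kappa_\ell B$, because
\[
 \kappa_\ell B-|z_i|\ge\sum_j|A_{\ell,ij}|\,(B-|u_j|).
\]
So the output has level $\kappa_0\cdots\kappa_L\le K$. Every network is therefore $2K$-Lipschitz on $[0,1/2]^d$. Uniform limits inherit this property, and the closure contains no ball.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{ass}, a norm budget $K$ buys about $T(K)$ layers that amplify by the factor $\Lambda$, and each further layer costs the factor $\lambda$. For networks that use only GELU or only SiLU, the best error is therefore doubly exponentially small in $K$, and networks that are too deep are almost constant. The lower bound relies on the biases being counted in \eqref{eq:kappa}, and it fails once ReLU neurons are allowed. For $r>d/2-2$, the two constants in \eqref{eq:profile} differ by a factor of at most two, and we leave their exact value open.

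\appendix
\section{Examples of activation functions}\label{app}

\begin{example}[GELU and SiLU]
For GELU, $F$ is the standard normal distribution function. Then
\[
 \sigma''(t)=(2-t^2)F'(t),\qquad\delta(t)\sim e^{-t^2/2}/\sqrt{2\pi},
\]
and $t_*=\sqrt2$. For SiLU, $F(t)=(1+e^{-t})^{-1}$. Then
\[
 \sigma''(t)=\bigl(2-t\tanh(t/2)\bigr)F'(t),\qquad\delta(t)\sim te^{-t},
\]
and $t_*$ is the positive root of $t\tanh(t/2)=2$. This equation gives $\Lambda=1/2+t_*/4$ and $K_c=t_*+2$.

In both cases the derivatives of $F$ decay at least exponentially, so those of $\sigma$ are bounded. The identity $\sigma(t)-\sigma(-t)=t$ gives $\sigma'(-t)=1-\sigma'(t)\in[1-\Lambda,1/2]$ for $t\ge0$. Thus Assumption~\ref{ass} holds. The asymptotics of $T$ in Table~\ref{tab} follow by l'H\^opital's rule. Finally, $U(2)=2.02\ldots$ for GELU with $B=4$, and $U(2)=2.03\ldots$ for SiLU with $B=6$. This gives the stated values of $K_1$.
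\end{example}

\begin{example}[Slopes arbitrarily close to one]
For $0<\eps<1/2$, the activation
\[
 \sigma_\eps(t)=(1-\eps)t+\eps\,\mathrm{GELU}(t)
\]
satisfies Assumption~\ref{ass}. It is increasing, with $1-2\eps\le\sigma_\eps'\le1+\eps$. At depth $\lfloor T(K)/2\rfloor$ and unlimited width, Theorem~\ref{thm:main} gives an error that decays faster than every power of $KL$. Hence, in the lower bound $(K^2L)^{-r/(d-2r)}$ of \citet{source}, the hypothesis that $\sigma$ is $1$-Lipschitz cannot be relaxed to $(1+\eps)$-Lipschitz for any $\eps>0$.
\end{example}

\end{document}
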